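\documentclass[10pt,aps,pra,twocolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Storage capacity of quantum Hopfield neural networks without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Open quantum Hopfield networks are associative memories in which dissipative retrieval is perturbed by a coherent drive. B\"odeker, Fiorelli and M\"uller computed the optimal storage capacity $\alpha_c$ of the diluted mean-field model by a long replica calculation, assuming replica symmetry. We give a short rigorous proof of their formula. Stable retrieval reduces to one inequality per pattern. Gordon's comparison then excludes every load above $\alpha_c$, and a martingale construction reaches every load below it when the replica-symmetric solution is stable. This stability condition takes the place of the replica ansatz. We prove that it is also necessary, so the proof covers every case in which the formula is true. The condition fails when the required overlap exceeds $0.862$, and there $\alpha_c$ is a strict upper bound. The critical drive and the high-temperature law are obtained without any such condition.
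\end{abstract}
\maketitle

\emph{Introduction---}
A Hopfield network stores patterns as attractors of a spin dynamics \cite{Hopfield}. Gardner's program finds the largest number of patterns that any choice of couplings can store, by locating the load at which the volume of suitable couplings vanishes \cite{Gardner,GD}. Shim, Kim and Choi carried it out for diluted networks at positive temperature \cite{SKC}. B\"odeker, Fiorelli and M\"uller \cite{BFM} extended it to the open quantum network of Ref.~\cite{Rotondo}. Their main result is a formula for the capacity $\alpha_c(m,T,\Omega)$ at minimal overlap $m$, temperature $T$ and drive $\Omega$. Its derivation uses the replica trick, a truncated cumulant expansion, a replica- and site-symmetric ansatz with seven order parameters, and several nested saddle points.

Rigorous results exist for a single perceptron. Gardner's formula was proved in Ref.~\cite{ST}. Stojnic rederived it from Gordon's inequality \cite{Gordon}, and showed that the Gardner--Derrida capacity with errors is an upper bound that can be lowered \cite{Stojnic}. Montanari and Zhou bounded the Wasserstein distance of attainable field distributions from the Gaussian \cite{MZ1}, and constructed such distributions by approximate message passing \cite{MZ2}; see also Ref.~\cite{HSS}. Closest to our argument, Vilucchio \emph{et al.}~\cite{Vilucchio} combined Gordon's inequality with message passing to prove replica-symmetric formulas for nonconvex losses and Gaussian data, under a strict de Almeida--Thouless (AT) condition \cite{AT}. Within replica theory, criteria for replica symmetry appear in Refs.~\cite{Bouten,MZ3}. A general variational formula for the perceptron free energy is given in the recent preprint \cite{OpenAI}.

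Here we prove the formula of Ref.~\cite{BFM} for the whole network, with binary patterns. Beyond textbook probability \cite{books}, the only result we quote is Gordon's inequality. We need no replicas, no state evolution theorem and no Parisi formula. Like the original, the statement has a replica-symmetry hypothesis, which we make explicit. Read without that hypothesis the formula is false, and we determine exactly when it holds.

\emph{The method: displacing Gaussian fields---}
Consider a neuron with $C$ inputs and $p=\alpha C$ patterns. Generic couplings give it $p$ independent Gaussian local fields. Learning can displace this vector by a distance of at most $\sqrt C$, which is a mean square of $1/\alpha$ per pattern. The number $1/\alpha_c$ is the smallest mean-square displacement that produces retrieval. This is the upper bound, and the idea is that of Refs.~\cite{Stojnic,MZ1}.

For the lower bound we split the optimal displacement into martingale increments. These are orthogonal, so each can be realized by its own direction in coupling space. The step uses Bolthausen's conditioning and overlap recursion \cite{Bolthausen}, arranged like the bidiagonalization of a Gaussian matrix \cite{Silverstein}. Martingale increments are also the basis of incremental message passing \cite{IAMP,MZ2}. In the form used here there is no Onsager term to track, and the displacement need only be square integrable.

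\emph{Open quantum Hopfield model---}
The network consists of $N$ spins $1/2$. They flip at Glauber rates with temperature $T=1/\beta$ and precess under the Hamiltonian $\Omega\sum_i\sigma_i^x$. Spin $i$ receives input from a set $\partial i$ of $C$ other spins, where $C\to\infty$ and $C<\ln N$. The graph is fixed, and no spin feeds more than $\sqrt N$ others, as is typical under random dilution. The $p=\lfloor\alpha C\rfloor$ patterns have independent uniform entries $\xi_i^\mu=\pm1$.

The vectors $\bm w_i=(J_{ij}/\sqrt C)_{j\in\partial i}$ lie on the unit sphere $S\subset\Real^C$. Reference~\cite{BFM} treats individual couplings as non-extensive. We make this precise by requiring $\bm w_i\in S_\eta=\{\bm w\in S:\max_j|w_j|<\eta\}$, where $\eta\to0$ and $\eta^2C/\ln C\to\infty$. This removes a vanishing fraction of $S$. The local fields are
\begin{equation}
h_i^\mu=(X_i\bm w_i)_\mu,\qquad X_i=(\xi_i^\mu\xi_j^\mu)_{\mu\le p,\,j\in\partial i}.
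\end{equation}

\emph{Dynamics of the overlaps---}
The capacity in Ref.~\cite{BFM} is defined through mean-field equations for the overlaps with pattern $\mu$, and we take these as the model:
\begin{equation}\label{eom}
\begin{aligned}
\dot M_z&=-M_z+A(M_z)+2\Omega M_y,\\
\dot M_y&=-2\Omega M_z-\tfrac12B(M_z)M_y .
\end{aligned}
\end{equation}
Here, with $\tau_i=\tanh(\beta Mh_i^\mu)$,
\begin{equation}
\begin{aligned}
A(M)&=\frac1N\sum_i\tau_i,\\
B(M)&=1+\frac{\beta^2}{2N}\sum_i(1+M\tau_i)(1-\tau_i^2).
\end{aligned}
\end{equation}
Let $\mathcal N^\mu$ count the linearly stable fixed points with $m<M_z\le1$ and $|M_y|\le1$. Gardner's volume $V$ is the average of $\prod_\mu\mathcal N^\mu$ over the couplings in $S_\eta^N$. As in the stability analysis of Ref.~\cite{BFM}, we assume $m_0<m<1$, where $m_0=\max_x x/\cosh^2x=0.4477\ldots$

Put $c(\tau)=(1+m\tau)(1-\tau^2)$ and
\begin{equation}
\begin{gathered}
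a(h)=\tanh(\beta mh),\quad b(h)=1+\tfrac12\beta^2c(a(h)),\\
\phi_y(h)=a(h)-m+4\Omega y+\frac{y^2}{2m}\,b(h).
\end{gathered}
\end{equation}
The \emph{retrieval margin} of a random field $H$ is
\begin{equation}\label{margin}
R(H)=\min_{y\in\Real}\E\phi_y(H)=\E a(H)-m-\frac{8\Omega^2m}{\E b(H)} .
\end{equation}

\begin{lemma}\label{lem:fix}
Let $H^\mu$ be the field $h_i^\mu$ at a uniformly chosen site $i$. Then $\mathcal N^\mu=1$ if $R(H^\mu)>0$, and $\mathcal N^\mu=0$ otherwise.
\end{lemma}

The stability constraint and the optimization over $M_z$ therefore drop out. All proofs are in the Supplemental Material below.

\emph{Storage capacity of the open quantum network---}
Let $t$ be a standard Gaussian variable. Given $\lambda>0$ and $y\in\Real$, let $h(t)$ maximize
\begin{equation}\label{Y}
Y(h,t)=\lambda\phi_y(h)-\tfrac12(h-t)^2 ,
\end{equation}
and write $u(t)=h(t)-t$. The saddle-point equations and the capacity formula of Ref.~\cite{BFM} are
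\begin{gather}
m=2\Omega y+\E a(h(t)),\qquad y=-\frac{4\Omega m}{\E b(h(t))},\label{saddle}\\
\alpha_c(m,T,\Omega)=\big[\E\,u(t)^2\big]^{-1}.\label{cap}
\end{gather}
The variables $(\lambda_1,\lambda_2,\lambda_\theta,M_z,M_y,t)$ used there are our $(\lambda,-\lambda y/m,0,m,y,-t)$. The two functions $Y$ differ by a term independent of $h$.

For standard Gaussians $t_1,t_2$ with correlation $q$, define the overlap map $\psi(q)=\alpha_c\E\,u(t_1)u(t_2)$. It fixes $q=1$, the value at which the replica-symmetric calculation is evaluated. Our hypothesis is that it has no smaller fixed point:
\begin{equation}\label{RS}
\psi(q)>q\qquad\text{for }0\le q<1.\tag{RS}
\end{equation}
This is equivalent to the AT condition $\alpha_c\E\,u'(t)^2\le1$, whose left side is infinite if $u$ jumps. Finally, define $\Omega_c>0$ by
\begin{equation}\label{Oc}
\Omega_c^2=\frac1{8m}\max_{m\le\tau\le1}(\tau-m)\big[1+\tfrac12\beta^2c(\tau)\big].
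\end{equation}
We write ``whp'' for ``with probability tending to one''.

\begin{theorem}
Let $m_0<m<1$ and $T>0$. If $\Omega\ge\Omega_c$, then $V=0$. If $0\le\Omega<\Omega_c$, then Eqs.~\eqref{saddle} have a solution with $\lambda>0$, and all such solutions give the same $h(t)$ almost surely. Moreover:

(a) For every $\alpha>\alpha_c$, $V=0$ whp.

(b) If \eqref{RS} holds, $V>0$ whp for every $\alpha<\alpha_c$.

(c) If \eqref{RS} fails, $V=0$ whp for some $\alpha<\alpha_c$.
\end{theorem}

Parts (a) and (b) are the result of Ref.~\cite{BFM}, and their whole proof is in Secs.~\ref{sec:red} and \ref{sec:proof}. The proof of (a) also produces the exponent found there for the typical volume, as the bound
\begin{equation}\label{vol}
V\le\exp\Big[\frac{NC}{2(1-q)}\Big(1-\frac\alpha{\alpha_c}+o(1)\Big)\Big]
\end{equation}
for all $q<1$. Part (c) is an addition, proved in Sec.~\ref{sec:nec}. It shows that any assumption under which Eq.~\eqref{cap} is the capacity must imply \eqref{RS}.

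\emph{Results---}
Let $\alpha^*$ be the true capacity, the supremum of the loads at which $V>0$ whp. The following consequences are derived in Sec.~\ref{sec:lim}.

Without assuming \eqref{RS}, we have $\alpha^*>0$ exactly when $\Omega<\Omega_c$. Extensive storage thus survives the drive, as Ref.~\cite{BFM} predicted. The high-temperature value $\Omega_c^2=(1-m)/8m$ found there is exact for all $T\ge\sqrt{1-m^2}$. If $\bar m=m(1+8\Omega^2)<1$, then
\begin{equation}\label{highT}
\alpha^*\sim\alpha_c\sim\Big(\frac{\beta m}{\artanh\bar m}\Big)^2\qquad(T\to\infty).
\end{equation}
This confirms the $\beta^2$ law and corrects its prefactor, in which Ref.~\cite{BFM} has $\bar m$ in place of $\artanh\bar m$. For $\alpha_c$ we also recover the classical limit and the loss of order $\Omega^2$ at weak drive.

Both cases of the theorem occur. Condition \eqref{RS} holds when $\bar m\le0.57$ and $T$ is large. It fails for all $T$ and all $\Omega<\Omega_c$ when $m>\tanh(3\sqrt3/4)=0.861\ldots$, because $h(t)$ then jumps. This is the instability that Bouten identified within replica theory \cite{Bouten}. In particular, at the value $m=0.95$ plotted in Ref.~\cite{BFM}, Eq.~\eqref{cap} strictly overestimates the capacity.

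\emph{Conclusions and outlook---}
The capacity formula follows from one comparison inequality and one martingale construction, and it is exact precisely under \eqref{RS}. We have not computed $\alpha^*$ when \eqref{RS} fails, where a formula of Parisi type is expected. Nor have we examined the approximations that lead from the Lindblad equation to Eqs.~\eqref{eom}.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

\section{Reduction of the mean-field equations}\label{sec:red}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
Let $M\in[m,1]$, $x=\beta Mh$ and $\tau=\tanh x$. Then $M\partial_M\tau=x(1-\tau^2)\le m_0$. Since $x\tau\ge0$, also
\[
M\partial_M\big[(1+M\tau)(1-\tau^2)\big]=(1-\tau^2)\big[M\tau+Mx(1-\tau^2)-2x\tau(1+M\tau)\big]\le(1+M\tau)(1-\tau^2).
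\]
Hence $A'<1$ and $MB'\le B$. The fixed points of Eqs.~\eqref{eom} with $M_z=M$ are given by $M_y=-4\Omega M/B$ and $G(M)=8\Omega^2$, where $G=(A/M-1)B$. Wherever $G\ge0$,
\[
MG'=(A'-A/M)B+(A/M-1)MB'\le(A'-1)B<0 .
\]
So $G$ meets the level $8\Omega^2$ only while strictly decreasing, and $G(1)<0$. There is therefore one root in $(m,1]$ if $G(m)>8\Omega^2$, which is the condition $R(H^\mu)>0$, and none otherwise. At the root, $M_y^2=2M(A-M)/B<1$. The Jacobian there has trace $A'-1-B/2<0$ and determinant $-MG'/2>0$, so the fixed point is stable.
\end{proof}

The cubic $c$ lies below its tangent at any $\tau_0\ge0$, because
\[
c(\tau)-c(\tau_0)-c'(\tau_0)(\tau-\tau_0)=-(\tau-\tau_0)^2(1+m\tau+2m\tau_0)\le0\qquad(|\tau|\le1).
\]
If $\E a(H)\ge0$, then replacing $H$ by the constant $\kappa$ with $a(\kappa)=\E a(H)$ therefore cannot decrease $\E b$ or $R$. A constant with $R(\kappa)>0$ exists exactly when $\Omega<\Omega_c$, by Eq.~\eqref{Oc}. Thus $V=0$ for $\Omega\ge\Omega_c$. From now on $\Omega<\Omega_c$, and $\kappa>0$ denotes any constant with $R(\kappa)>0$.

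\section{Proof of the capacity formula}\label{sec:proof}

\subsection{Average over the patterns}

Let $X$ be a $p\times C$ matrix of independent standard Gaussians, and put
\[
L(f)=\frac1p\,\E\max_{\bm w\in S}\sum_\mu f\big((X\bm w)_\mu\big).
\]

\begin{lemma}\label{lem:net}
(i) For each $y$, the supremum of $(Np)^{-1}\sum_{i,\mu}\phi_y(h_i^\mu)$ over the couplings is $L(\phi_y)+o(1)$. In particular, $V=0$ whp if $\limsup L(\phi_y)<0$.

(ii) If $R(H)>0$ and $\liminf L(f)\ge\E f(H)$ for all bounded Lipschitz $f$, then $V>0$ whp.
\end{lemma}

\begin{proof}
Let $f$ be a linear combination of $1$, $a$ and $b$. We first show that $L(f)$ changes by $o(1)$ when $S$ is replaced by $S_\eta$ and $X$ by a matrix of independent signs, such as $X_i$. In the Gaussian case, rotation invariance gives a maximizer that is uniform on $S$, and so lies in $S_\eta$ whp.

To change the entries we use Lindeberg's method \cite{Lindeberg}. Take a $\delta$-net of $S_\eta$ with at most $(3/\delta)^C$ points, and let $\Psi=\nu^{-1}\ln\sum_{\bm w}\exp[\nu\sum_\mu f((X\bm w)_\mu)]$, summed over the net. Both ensembles satisfy $\E\|X\|=O(\sqrt C)$, so $\E\Psi/p$ is within $O(\delta+\nu^{-1}\ln(3/\delta))$ of the normalized expected supremum. The third derivative of $\Psi$ in $X_{\mu j}$ is bounded by a constant $c_{f,\nu}$ times the Gibbs average of $|w_j|^3$. As $f$ is bounded, we may omit pattern $\mu$ from this average at the cost of another constant factor, and the bound then does not depend on row $\mu$. Exchange the entries of that row one at a time. The first two moments agree and $\sum_j|w_j|^3\le\eta$, so Taylor's formula shows that $\E\Psi$ changes by $O(\eta)$. All rows together change $\E\Psi/p$ by $O(\eta)\to0$. Now let $\nu\to\infty$ and then $\delta\to0$.

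Next, site averages concentrate. If the pattern bits at site $j$ enter $n_j$ of the matrices $X_i$, then $\sum_jn_j^2\le(\sqrt N+1)N(C+1)$. By the Efron--Stein inequality, the average over $i$ of a uniformly bounded function of $X_i$ has variance $O(C/\sqrt N)=o(1/p)$. The function may also depend on an independent random seed at each site.

Since the $\bm w_i$ are optimized separately, this proves the first claim in (i). The second follows from Lemma~\ref{lem:fix}, because retrieval of pattern $\mu$ implies $\sum_i\phi_y(h_i^\mu)>0$.

For (ii), consider all randomized rules $X_i\mapsto\bm w_i\in S_\eta$. The resulting points $p^{-1}\sum_\mu(\E a(h_i^\mu),\E b(h_i^\mu))$ form a uniformly bounded convex set in $\Real^2$. Its support function at $(\lambda_1,\lambda_2)$ is $L(\lambda_1a+\lambda_2b)+o(1)$. These support functions are uniformly Lipschitz, so by hypothesis the distance from $(\E a(H),\E b(H))$ to the set tends to zero. Choose rules that approach this point. Precede them by a random permutation of the patterns, so that the expectations do not depend on $\mu$, and apply them at every site. By Chebyshev's inequality and a union bound, $R(H^\mu)\to R(H)>0$ uniformly in $\mu$. The conditions $R(H^\mu)>0$ are open in the couplings, so $V>0$ whp.
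\end{proof}

\subsection{Saddle-point equations}

Let $\Phi(t)=\max_hY(h,t)$. The function $\Phi(t)+t^2/2$ is convex, and every maximizer $h$ is a subgradient. Hence $h(t)$ is nondecreasing and is unique outside a countable set. Outside that set,
\begin{equation}\label{grad}
\Phi'(t)=u(t)=\lambda\phi_y'(h(t)).
\end{equation}
In particular $u$ is bounded and vanishes at infinity.

Minimize $\E\Phi$ over $\lambda\ge0$ and $y\in\Real$. Since $b\ge1$, moving $y$ to the nearest point of $[-4\Omega m,0]$ does not increase $\phi_y$. Also $\E\Phi\ge\lambda R(\kappa)-(1+\kappa^2)/2$. So the minimum is attained. It has $\lambda>0$, because $\E\Phi=0$ at $\lambda=0$, while $\E\Phi=-m\lambda+O(\lambda^2)$ at $y=0$. The maximizer $h(t)$ is almost surely unique, so the envelope theorem gives $\E\phi_y(h)=0$ and $4\Omega+y\E b(h)/m=0$. These two equations are equivalent to Eqs.~\eqref{saddle}.

Now fix any solution with $\lambda>0$. It satisfies $R(h(t))=\E\phi_y(h(t))=0$. Since $R(t)<0$, the function $u$ is not zero, and
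\begin{equation}\label{EPhi}
\E\Phi(t)=-\frac1{2\alpha_c}.
\end{equation}
If $R(H)\ge0$, then $-\frac12\E(H-t)^2\le\E Y(H,t)\le\E\Phi(t)$, with equality only if $H=h(t)$ almost surely. Thus $h(t)$ is the unique minimizer in
\begin{equation}\label{var}
1/\alpha_c=\min\{\E(H-t)^2:\ R(H)\ge0\},
\end{equation}
and it does not depend on the solution chosen.

\subsection{Upper bound}

Gordon's inequality \cite{Gordon} concerns centered Gaussian arrays with $\E\,\mathsf A_{ij}\mathsf A_{kl}\ge\E\,\mathsf B_{ij}\mathsf B_{kl}$, where equality holds for $i=k$. It states that $\min_i\max_j(\mathsf A_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(\mathsf B_{ij}-c_{ij})$, for any constants $c_{ij}$.

Let $\zeta\in\Real$, $\bm z\in\Real^p$ and $\bm g\in\Real^C$ be standard Gaussians, independent of each other and of $X$. Let $\mathcal A\subset\Real^p$ be closed. Take $i=(\bm w,\bm h)\in S\times\mathcal A$, let $j=\bm n$ run over unit vectors, and set
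\[
\mathsf A=\bm n\cdot X\bm w-\zeta,\qquad\mathsf B=\bm n\cdot\bm z+\bm g\cdot\bm w,\qquad c_{ij}=\bm n\cdot\bm h .
\]
The covariances differ by $(1-\bm n\cdot\bm n')(1-\bm w\cdot\bm w')\ge0$. Approximating the index sets by finite ones, we find that $\dist(XS,\mathcal A)-\zeta$ dominates $\dist(\bm z,\mathcal A)-|\bm g|$. Hence, for $r\ge0$,
\begin{equation}\label{gordon}
\Prob(\zeta\ge r)\;\Prob(XS\cap\mathcal A\ne\emptyset)\le\Prob\big(\dist(\bm z,\mathcal A)\le|\bm g|-r\big).
\end{equation}

\begin{proof}[Proof of part (a)]
Let $F(\bm h)=\lambda\sum_\mu\phi_y(h_\mu)$. By the definition of $\Phi$,
\begin{equation}\label{key}
F(\bm t+\bm d)\le\sum_\mu\Phi(t_\mu)+\tfrac12|\bm d|^2\qquad\text{for all }\bm t,\bm d\in\Real^p .
\end{equation}
Taking $\mathcal A=\{F\ge\ell\}$ and $r=0$ in Eq.~\eqref{gordon} gives
\[
\Prob\Big(\max_SF(X\bm w)\ge\ell\Big)\le2\,\Prob\Big(\sum_\mu\Phi(z_\mu)+\tfrac12|\bm g|^2\ge\ell\Big).
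\]
By Eq.~\eqref{EPhi} and the law of large numbers, the variable on the right is $\frac C2(1-\alpha/\alpha_c)+o(C)$. Since $F/C$ is bounded, $\limsup\alpha\lambda L(\phi_y)\le\frac12(1-\alpha/\alpha_c)$. Lemma~\ref{lem:net}(i) now gives (a). It also gives Eq.~\eqref{vol}, because $\prod_\mu\mathcal N^\mu\le\exp[\frac\lambda{1-q}\sum_{i,\mu}\phi_y(h_i^\mu)]$.
\end{proof}

\subsection{Lower bound}

Let $z_1,\dots,z_K,z$ be independent standard Gaussian variables, with $K$ fixed.

\begin{lemma}\label{lem:frame}
Let $v_k=v_k(z_1,\dots,z_{k-1})$, $1\le k\le K$, be orthonormal in $L^2$. There are random orthonormal vectors $\bm e_k\in\Real^C$ and independent standard Gaussian vectors $\bm z_k\in\Real^p$ such that
\[
\big|X\bm e_k-\bm z_k-\bm v_k/\sqrt\alpha\big|=o(\sqrt p),
\]
where $\bm v_k=v_k(\bm z_1,\dots,\bm z_{k-1})$ is evaluated coordinatewise.
\end{lemma}

\begin{proof}
We reveal $X$ along one row direction $\bm n_k$ and one column direction $\bm e_k$ at a time. Let $P_k$ and $Q_k$ project onto the orthogonal complements of $\bm n_1,\dots,\bm n_k$ and of $\bm e_1,\dots,\bm e_k$. We maintain the following property, which is trivial for $k=0$:
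\begin{equation}\label{fresh}
\text{given the first $k$ steps, $XQ_k$ is a standard Gaussian map from the range of $Q_k$ to the range of $P_k$.}
\end{equation}
At step $k$, put $Z=XQ_{k-1}$. Let $\bm n_k$ be the normalization of $P_{k-1}\bm v_k$, or any unit vector in the range of $P_{k-1}$ if this vanishes. Reveal $\bm r=Z^{\mathsf T}\bm n_k$, a standard Gaussian vector in dimension $C-k+1$, and set $\bm e_k=\bm r/|\bm r|$. Then $Z=\bm n_k\bm r^{\mathsf T}+P_kZ$, with $P_kZ$ independent of $\bm r$. Therefore
\[
X\bm e_k=|\bm r|\,\bm n_k+P_kZ\bm e_k,\qquad XQ_k=P_kZQ_k,
\]
and $P_kZ\bm e_k$ and $P_kZQ_k$ are conditionally independent standard Gaussians. Reveal $P_kZ\bm e_k$, which preserves \eqref{fresh}. Add to it an independent standard Gaussian vector in $\ker P_k$, of norm $O(1)$, and call the sum $\bm z_k$. This is a standard Gaussian vector in $\Real^p$, independent of the past.

By the law of large numbers, $\bm v_j\cdot\bm v_k/p\to\delta_{jk}$ and $|\bm r|^2/p\to1/\alpha$. Hence $|\bm r|\,\bm n_k=\bm v_k/\sqrt\alpha+o(\sqrt p)$.
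\end{proof}

Let $U$ be a nonconstant function with $\E U(t)^2=1$ and coefficients $\gamma_n$ in the orthonormal Hermite basis. Its overlap map is $\psi(q)=\E U(t_1)U(t_2)=\sum_n\gamma_n^2q^n$. This map is continuous and strictly increasing on $[0,1]$, and $\psi(1)=1$.

\begin{lemma}\label{lem:mart}
If $\psi(q)>q$ on $[0,1)$ and $R\big(t+U(t)/\sqrt\alpha\big)>0$, then $V>0$ whp.
\end{lemma}

\begin{proof}
Let $q_0=0$ and $q_k=\psi(q_{k-1})$. This sequence increases to the smallest fixed point of $\psi$, which is $1$. Put
\begin{equation}\label{mart}
\theta_k=\sqrt{q_k-q_{k-1}},\qquad t=\sum_{k\le K}\theta_kz_k+\sqrt{1-q_K}\,z,\qquad U_k=\E[U(t)\mid z_1,\dots,z_k],\qquad v_k=\frac{U_{k-1}-U_{k-2}}{\theta_k},
\end{equation}
with $U_{-1}=0$. We have $\E U_k^2=\psi(q_k)=q_{k+1}$, and martingale increments are orthogonal. So the $v_k$ are orthonormal, and Lemma~\ref{lem:frame} applies. Take the unit vector $\bm w=q_K^{-1/2}\sum_k\theta_k\bm e_k$. Up to an error of norm $o(\sqrt p)$, the coordinates of $X\bm w$ are independent copies of
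\[
H_K=q_K^{-1/2}\Big(\sum_k\theta_kz_k+U_{K-1}/\sqrt\alpha\Big).
\]
Thus $\liminf L(f)\ge\E f(H_K)$ for bounded Lipschitz $f$. Both $t-\sum_k\theta_kz_k$ and $U(t)-U_{K-1}$ have mean square $1-q_K$, which tends to zero as $K\to\infty$. Lemma~\ref{lem:net}(ii) therefore applies to $H=t+U(t)/\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $U=\sqrt{\alpha_c}\,u$. Then $t+U/\sqrt\alpha=t+su$ with $s=\sqrt{\alpha_c/\alpha}$. At $s=1$ the margin $R(t+su)$ vanishes. By Eqs.~\eqref{saddle} and \eqref{grad}, its derivative there is $\E[\phi_y'(h)u]=\E u^2/\lambda>0$. So Lemma~\ref{lem:mart} applies to all $\alpha$ slightly below $\alpha_c$. Smaller loads follow by discarding patterns.
\end{proof}

This completes the proof of the capacity formula.

\section{Necessity of the replica-symmetry condition}\label{sec:nec}

Let $U=\sqrt{\alpha_c}\,u$. This function is bounded and nonconstant, hence not affine, so $\psi$ is strictly convex. Condition \eqref{RS} is therefore equivalent to $\psi'(1)\le1$. Since $\psi'(1)=\sum_nn\gamma_n^2=\alpha_c\E u'^2$, this is the AT condition.

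To prove (c), we apply Eq.~\eqref{gordon} to the part of $X$ that Lemma~\ref{lem:frame} leaves unrevealed. Gaussian comparison after conditioning appears in Ref.~\cite{Celentano}. The use of $r>0$ is a form of Stojnic's refinement of Gordon's bound \cite{Stojnic}.

\begin{proof}[Proof of part (c)]
Set $\alpha=\alpha_c$. The smallest fixed point $q_*$ of $\psi$ is now below $1$, and $\psi(\rho)<\rho$ on $(q_*,1)$. Fix $K$ so that $q=q_K$ satisfies
\begin{equation}\label{area}
\int_q^1[\psi(\rho)-\rho]\,d\rho<0,
\end{equation}
taking $K=0$ if $q_*=0$. Apply Lemma~\ref{lem:frame} to the functions in Eq.~\eqref{mart}. For $x\in\Real^K$ with $|x|\le1$, let $S_x=\{\bm w\in S:\bm w\cdot\bm e_k=x_k\text{ for all }k\}$ and $s=\sqrt{1-|x|^2}$.

It suffices to find, for each $x$, an $\epsilon>0$ such that $\max_{S_x}F(X\bm w)\le-\epsilon^2C+o(C)$. Indeed, $F(X\bm w)/C$ whp has a bounded Lipschitz constant in $\bm w$, so a negative bound extends to a neighborhood of $x$. Compactness then gives $\limsup L(\phi_y)<0$. Since $\phi_y$ is bounded, this persists at slightly smaller $\alpha$, and Lemma~\ref{lem:net}(i) gives (c).

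On $S_x$ we have $X\bm w=\sum_kx_k(\bm z_k+\bm v_k/\sqrt\alpha)+sXQ_K\bm w'$, where $\bm w'$ is a unit vector in the range of $Q_K$. Here we have dropped an error that changes $F$ by $o(C)$, uniformly in $\bm w'$. Condition on the $K$ steps, and let $\pi$ be the probability that $F\ge-\epsilon^2C$ for some $\bm w'$. We must show that $\pi\to0$ in probability.

By \eqref{fresh}, Eq.~\eqref{gordon} applies to $XQ_K$, with Gaussian vectors $P_K\bm z$ and $\bm g\in\Real^{C-K}$. The event $\mathcal E=\{|\bm z-P_K\bm z|^2\le2K\}$ is independent of both and has probability at least $1/2$. On $\mathcal E$, replacing $P_K\bm z$ by $\bm z$ changes $F$ by $O(\sqrt C)$. Hence, for large $C$,
\begin{equation}\label{cond}
\pi\,\Prob(\zeta\ge r)\le2\,\Prob\big(\mathcal E\text{ holds, and }F(\bm t+\bm d)\ge-2\epsilon^2C\text{ for some }\bm u=P_K\bm u\text{ with }|\bm u|\le|\bm g|-r\big),
\end{equation}
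where $\bm t=\sum_kx_k\bm z_k+s\bm z$ and $\bm d=\sum_kx_k\bm v_k/\sqrt\alpha+s\bm u$. Since $\bm u\perp\bm v_k$,
\[
|\bm d|^2=|x|^2C+s^2|\bm u|^2+o(C),\qquad\bm d\cdot\bm v_k=p\,x_k/\sqrt\alpha+o(C).
\]

\emph{Case $x\ne\theta$.} Take $r=0$, and let $k$ be the first index with $x_k\ne\theta_k$. Put $t'=\sum_jx_jz_j+sz$. Applying Eq.~\eqref{key} to $\bm t+\delta\bm v_k$ and $\bm d-\delta\bm v_k$ gives
\[
\frac1pF(\bm t+\bm d)\le\E\Phi(t'+\delta v_k)+\frac1{2\alpha}-\frac{\delta x_k}{\sqrt\alpha}+\frac{\delta^2}2+o(1).
\]
The deterministic part vanishes at $\delta=0$, by Eq.~\eqref{EPhi}. Its derivative there is $(\theta_k-x_k)/\sqrt\alpha\ne0$, because $\E[U(t')\mid z_1,\dots,z_{k-1}]=U_{k-1}$ and $\E U_{k-1}v_k=\theta_k$. It is therefore negative for some $\delta$, and $\pi\to0$ for small $\epsilon$.

\emph{Case $x=\theta$.} Now $s^2=1-q$. Take $r=\epsilon\sqrt C$, so that $\Prob(\zeta\ge r)=e^{-\epsilon^2C/2+o(C)}$. The event $|\bm g|<(1-2\epsilon)\sqrt C$ has probability at most $e^{-2\epsilon^2C+o(C)}$ and can be ignored. Outside it, $|\bm u|^2\le|\bm g|^2-(2\epsilon-5\epsilon^2)C$. Define
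\[
\Delta=\Phi(t)-\E_z\Phi(t)-sz\,U_{K-1}/\sqrt\alpha ,
\]
where $\E_z$ averages over $z$ alone, and let $\Delta_\mu$ be its value at coordinate $\mu$. The terms $\E_z\Phi$ sum to $-C/2+o(C)$. On $\mathcal E$ the last terms sum to $O(\sqrt C)$, because $\sum_k\theta_k\bm v_k\in\ker P_K$. By Eq.~\eqref{key}, the event in Eq.~\eqref{cond} thus implies
\begin{equation}\label{dev}
\sum_\mu\Delta_\mu+\frac{s^2}2\big(|\bm g|^2-C\big)\ge(s^2\epsilon-5\epsilon^2)C-o(C).
\end{equation}
We have $\partial_z\Delta=s[U(t)-U_{K-1}]/\sqrt\alpha$. Hermite expansion gives $\operatorname{Var}f(z)=\int_0^1\E f'(z)f'(z_\rho)\,d\rho$, where $z_\rho$ is a standard Gaussian with correlation $\rho$ to $z$. Using $\E U_{K-1}^2=q$, the conditional variance of the left side of Eq.~\eqref{dev} is $\sigma^2C+o(C)$, with
\[
\sigma^2=\alpha\E\Delta^2+\frac{s^4}2=\int_q^1[\psi(\rho)-q]\,d\rho+\frac{s^4}2<s^4
\]
by Eq.~\eqref{area}. The $\Delta_\mu$ are conditionally independent, centered, and uniformly Lipschitz in $z_\mu$. So for small $\nu>0$, the logarithmic moment generating function of that left side is at most $C[\sigma^2\nu^2/2+O(\nu^3)+o(1)]$. With $\nu=s^2\epsilon/\sigma^2$, Chernoff's bound shows that Eq.~\eqref{dev} has probability at most
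\[
\exp\Big(-C\Big[\frac{s^4}{\sigma^2}\,\frac{\epsilon^2}2-O(\epsilon^3)-o(1)\Big]\Big).
\]
For small $\epsilon$ this is exponentially smaller than $\Prob(\zeta\ge r)$, so $\pi\to0$.
\end{proof}

\section{Limiting cases}\label{sec:lim}

\emph{Critical drive---}
The function $U=(\kappa-t)/\sqrt{1+\kappa^2}$ has overlap map $(\kappa^2+q)/(\kappa^2+1)>q$. At $\alpha=1/(1+\kappa^2)$ it gives $t+U/\sqrt\alpha=\kappa$. Lemma~\ref{lem:mart} and part (a) yield the first chain below, and Jensen's inequality yields the second:
\begin{equation}\label{sandwich}
\frac1{1+\kappa^2}\le\alpha^*\le\alpha_c,\qquad\E a(h)\le\tanh(\beta m\,\E|h|)\le\tanh\big[\beta m(1+\alpha_c^{-1/2})\big].
\end{equation}
Thus $\alpha^*>0$ for all $\Omega<\Omega_c$. The function $\chi$ maximized in Eq.~\eqref{Oc} satisfies
\[
\chi(1)-\chi(\tau)=(1-\tau)\big[1-\tfrac12\beta^2(\tau-m)(1+m\tau)(1+\tau)\big].
\]
Its maximum is therefore $\chi(1)=1-m$ exactly when $\beta^2(1-m^2)\le1$.

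\medskip
\emph{High temperature---}
We have $1\le b\le1+\beta^2$. So every $\kappa>\artanh(\bar m)/(\beta m)$ has $R(\kappa)>0$, while $\E a(h)\ge\bar m-O(\beta^2)$. Inserting both facts in Eq.~\eqref{sandwich} gives Eq.~\eqref{highT}.

\medskip
\emph{Classical limit---}
Let $T,\Omega\to0$, put $t_m=\sqrt2\operatorname{erf}^{-1}(m)$, and fix a small $\epsilon>0$. The field equal to $\epsilon$ for $-t_m-\epsilon<t<\epsilon$, and to $t$ elsewhere, is eventually admissible in Eq.~\eqref{var}. Conversely, $\E a(h)\ge m$ forces $\Prob(h\ge-\epsilon)\ge(1+m)/2-o(1)$. By monotonicity, $h(t)\ge-\epsilon$ for $t\ge-t_m+o(1)$. Letting $\epsilon\to0$ in the two bounds gives
\[
\frac1{\alpha_c}\to\int_0^{t_m}\frac{t^2e^{-t^2/2}}{\sqrt{2\pi}}\,dt .
\]
As $m\to1$, this limit of $\alpha_c$ tends to Gardner's value $2$.

\medskip
\emph{Weak drive---}
Let $h_0$ and $\lambda_0$ be the solution at $\Omega=0$. For a large constant $c_1$ and small $\Omega$, the field $h_0+c_1\Omega^2$ is admissible in Eq.~\eqref{var}. Conversely, insert the solution at drive $\Omega$ into the function $Y$ of zero drive and use Eq.~\eqref{EPhi}. Together these give
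\[
\frac{16m\lambda_0}{1+\beta^2}\,\Omega^2\le\frac1{\alpha_c(\Omega)}-\frac1{\alpha_c(0)}\le O(\Omega^2).
\]

\medskip
\emph{Large overlap---}
In the variables $x=\beta mh$ and $\tau=\tanh x$, write
\[
\varphi(x)=\beta^2m^2\lambda\phi_y(h)=\Lambda_1\tau+\Lambda_2c(\tau)+\text{const},\qquad\Lambda_1>0,\quad\Lambda_2=\frac{\beta^2y^2}{4m}\Lambda_1 .
\]
Equation~\eqref{grad} becomes $x=\beta mt+\varphi'(x)$. Suppose that \eqref{RS} holds and $m^2\ge1/3$. Then $h$ has no jumps, so every real number maximizes $Y(\cdot,t)$ for some $t$. Hence $\varphi''\le1$ everywhere. At $\tau=-1/\sqrt3$ this reads $\Lambda_1+2m\Lambda_2\le3\sqrt3/4$. Since $c'\le m+1/(3m)\le2m$, it follows that $\varphi'\le3\sqrt3/4$. Therefore
\[
m\le\E a(h)\le\E\tanh\big(\beta mt+3\sqrt3/4\big)\le\tanh\big(3\sqrt3/4\big).
\]
The last step uses $\tanh(v+s)+\tanh(v-s)\le2\tanh v$ for $v\ge0$. So \eqref{RS} fails for every larger $m$.

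\medskip
\emph{Moderate overlap---}
Let $\bar m\le0.57$ and $\beta\to0$. Then $\varphi'=\Lambda_1[1+O(\beta^2)]/\cosh^2x$. Suppose that $\Lambda_1\ge1$ along a sequence. For fixed $t$, every limit point of $x$ then satisfies $x\cosh^2x\ge1$, so $x>0.66$ and $\tanh x>0.578$. By Fatou's lemma this contradicts $\E a(h)\le\bar m$. Hence $\Lambda_1<1$ for small $\beta$. It follows that $|\varphi''|\le4/(3\sqrt3)+O(\beta^2)\le0.8$ and $|u'|=|\varphi''|/(1-\varphi'')\le4$. Since $\alpha_c\to0$ by Eq.~\eqref{highT}, the AT condition holds for all large $T$, and then $\alpha^*=\alpha_c$.

\end{document}
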